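# A LINEAR STORAGE LOWER BOUND FOR NONLINEAR WEAKLY CONSTRAINED VARIATIONAL DATA ASSIMILATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much storage is needed for maximum-likelihood state estimation when the model is nonlinear, has model error, and is accessed as a black box. For every large horizon $N$ and state dimension $J\ge C\log N$, we construct fully observed, nonconvex problems on which any algorithm with at most $cNJ$ bits of storage needs more than $N^{cJ}$ model evaluations to approximate even one optimal state. These problems satisfy the hypotheses of the Xu–Anitescu stability theorem for limited-memory multiple shooting. They also satisfy a global error bound with constant $N^{-C}$, so full-memory gradient descent solves them with polynomially many evaluations. The storage bound is sharp up to a constant factor. For bounded data, model derivatives, and inverse Jacobians, and under such an error bound, the shooting recursion can be used to run gradient descent in $O(NJ)$ bits down to accuracy $2^{-N}$.

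**Key words.** data assimilation, limited memory, multiple shooting, oracle complexity, pebbling

**AMS subject classifications.** 62M99, 65K10, 68Q17, 90C60

## 1. Introduction

In data assimilation, a trajectory $x=(x_0,\dots,x_N)$ of states $x_j\in\mathbb R^J$ is reconstructed from an imperfect model and noisy measurements. We consider the hidden Markov model

$$x_0\sim\mathcal N(x_B,Q_B),\qquad x_{j+1}\sim\mathcal N(M_j(x_j),Q_j),\qquad y_j\sim\mathcal N(B_jx_j,R_j),\tag{1.1}$$

with positive definite covariances. Its most likely trajectory minimizes the weakly constrained 4D-Var function

$$\Gamma(x)=\tfrac12\|x_0-x_B\|^2_{Q_B^{-1}}+\tfrac12\sum_{j=0}^{N}\|y_j-B_jx_j\|^2_{R_j^{-1}}+\tfrac12\sum_{j=0}^{N-1}\|x_{j+1}-M_j(x_j)\|^2_{Q_j^{-1}}.\tag{1.2}$$

Without model error, the only unknown is $x_0$, and checkpointing [8] lets gradient descent run with $O(\log N)$ stored states. With model error, a single iterate has $N+1$ states. Anitescu, Zeng, and Constantinescu [1] eliminated all but one of them by a recursion derived from the optimality conditions. That recursion can be unstable, and Xu and Anitescu [17] restarted it at $d$ pairs of checkpoints, so that a gradient requires $2d+1+N/(d+1)$ states. For shooting intervals of fixed length, they bounded the condition number at the solution independently of $N$, assuming observability and small nonlinearity there.

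That theorem concerns $d$ proportional to $N$, but the experiments in [17] also succeed with $d$ proportional to $\sqrt N$. They depend on a warm start, and better initialization is left as a question. Overlapping decomposition [13] also works on short intervals, with a local convergence guarantee. One may therefore hope for a method with sublinear storage that works whenever full-memory descent is guaranteed to work.

We show that no such black-box method exists. Consider problems with bounded data, model derivatives, and inverse Jacobians that satisfy $\|\nabla\Gamma(x)\|\ge N^{-C}\|x-x^*\|$ everywhere. For large $N$ and $J\ge C\log N$, we prove the following.

- With $cNJ$ bits, $N^{cJ}$ model evaluations do not suffice to find one optimal state to within $1/10$ (Theorem 4.5). This holds even with complete observations and an absolutely bounded condition number at the solution.
- With $O(NJ)$ bits, polynomially many evaluations suffice to find the whole trajectory to within $2^{-N}$ (Theorem 5.1).

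Thus the optimality recursion can save a factor of the word length, and in the worst case nothing saves more.

Our storage model is that of Woodworth and Srebro [16]. Lower bounds in that model [3, 11, 12, 18] concern the memory needed to outperform gradient descent on convex problems. A query there is a whole iterate, so they do not decide whether less than one iterate can suffice. The appendices of [17] prove ill-conditioning for two particular shooting methods. We know of no earlier storage lower bound for (1.2) that is linear in the horizon and covers all algorithms.

The proofs are self-contained but adapt several known ideas. Hidden paths come from [9, 15], the path-blocking argument is Cook's [4], and extracting a pebbling from an arbitrary oracle algorithm follows [5, 6]. The new step is to realize such a computation in the form (1.2), with invertible dynamics and only one stationary point. The upper bound uses predictive coding. Related ideas appear in trajectory compression [7], reversible learning [10], coding of unstable processes [14], and multigrid with a bounded number of bits per unknown [2].

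Section 2 specifies the problems and the algorithms. Section 3 constructs the hard problems, and Section 4 proves the lower bound. Section 5 gives the matching method.

## 2. Problem class and computational model

Norms are Euclidean norms and the operator norms they induce.

**Assumption 2.1.** Each $M_j$ is twice continuously differentiable. For a constant $A\ge1$, the norms of $x_B$, $y_j$, $M_j(0)$, $B_j$, $Q_B^{-1}$, $Q_j^{\pm1}$, and $R_j^{-1}$ are at most $A$. So are the norms of $(\nabla M_j)^{\pm1}$ and $\nabla^2M_j$ at every point.

**Assumption 2.2.** For some $\mu\in(0,1]$, the function $\Gamma$ has a minimizer $x^*$ with $\|\nabla\Gamma(x)\|\ge\mu\|x-x^*\|$ for all $x$.

**Definition 2.3.** An *$(S,T)$-algorithm* knows everything about the problem except the maps $M_j$. It makes at most $T$ queries. A query is a pair $(j,x)$ with $x\in\mathbb R^J$, and its answer is the exact value of $M_j(x)$, $\nabla M_j(x)$, and $\nabla^2M_j(x)$.

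Between queries the algorithm retains $S$ bits, initially zero. The query is a function of these bits, and the new bits are a function of the old bits and the answer. Both functions are measurable and otherwise arbitrary. They may depend on the query number and on a random seed whose storage is free. Output goes to a write-only stream.

This definition allows tangent and adjoint products, solves with the Jacobian, recomputation, and any form of compression.

Put $r_j=x_{j+1}-M_j(x_j)$ for $0\le j<N$, with $r_{-1}=x_0-x_B$, $Q_{-1}=Q_B$, and $r_N=0$. The blocks of $\nabla\Gamma$ are

$$\theta_j=Q_{j-1}^{-1}r_{j-1}+B_j^TR_j^{-1}(B_jx_j-y_j)-\nabla M_j(x_j)^TQ_j^{-1}r_j,\tag{2.1}$$

where the last term is absent for $j=N$. In this section and in Section 5, constants in $O(\cdot)$ depend only on $A$.

**Lemma 2.4.** *Under Assumption 2.1 there is $C_0=C_0(A)\ge1$ such that, with $L_j=\lceil C_0(1+\|r_j(x)\|)\rceil$, all $x$ and $d$ satisfy*

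$$\Gamma(x+d)\le\Gamma(x)+\sum_j\Big(\theta_j(x)^Td_j+\tfrac12L_j\|d_j\|^2\Big),\tag{2.2}$$

$$\|\theta_j(x+d)-\theta_j(x)\|\le\sum_{|i-j|\le1}L_i\|d_i\|.\tag{2.3}$$

*Proof.* The increment of $r_j$ has norm at most $\|d_{j+1}\|+A\|d_j\|$. It differs from its linearization by at most $A\|d_j\|^2/2$. Expanding the squares in (1.2) gives (2.2).

For (2.3), mark values at $x+d$ by a plus. The increment of $\nabla M_j^TQ_j^{-1}r_j$ is

$$(\nabla M_j^+)^TQ_j^{-1}(r_j^+-r_j)+(\nabla M_j^+-\nabla M_j)^TQ_j^{-1}r_j.$$

The second term has norm at most $A^2\|r_j\|\|d_j\|$. The first term, and the increments of the other terms of (2.1), are $O(\sum_{|i-j|\le1}\|d_i\|)$. ∎

We have $\Gamma(0)=O(N)$. On the level set $\{\Gamma\le\Gamma(0)\}$, it follows that

$$\sum_jL_j^2=O(N),\qquad L_j\le\bar L=O(\sqrt N),\qquad\|\nabla\Gamma\|=O(\sqrt N).\tag{2.4}$$

Applying (2.2) at $x^*$ and then Assumption 2.2 gives the global Polyak–Łojasiewicz inequality

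$$\Gamma(x)-\Gamma(x^*)\le\frac{\bar L}{2\mu^2}\|\nabla\Gamma(x)\|^2.\tag{2.5}$$

Gradient descent from zero therefore needs $O(N\mu^{-2})$ iterations per digit.

## 3. A family of hard problems

We place the minimizer at the end of a narrow valley through random points. Moving along the valley overwrites these points according to a circuit. Outside the valley, the objective slopes back toward the entrance.

Let $a$ be a sufficiently large absolute constant, and let $N$ be sufficiently large. Set

$$\rho=N^{-4},\qquad\nu=N^{-a},\qquad\varepsilon=\nu^{18},\qquad\zeta=\varepsilon^2.$$

Let $\ell$ be the least integer with $(4/5)^\ell\le\zeta$, so that $\ell$ has order $\log N$. Assume $J\ge2\ell+4$, and put

$$w=\lfloor(N-1)/(2\ell)\rfloor,\qquad D=2w,\qquad m=\lfloor J/4\rfloor.$$

Constants in $O(\cdot)$ are now absolute. We write $O^*(y)$ for a quantity of magnitude at most $N^{C}y$, where $C$ is independent of $a$, $N$, $J$, and all random choices. In particular, taking $a$ large makes $O^*(\sqrt\nu)$ as small as needed.

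### 3.1. The valley

Let $\chi(y)=10y^3-15y^4+6y^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is nondecreasing, has a Lipschitz second derivative, and satisfies $\chi(y)\ge y^3$ on $[0,1]$. For $y\ge0$, define

$$\psi(y)=y-\int_0^y\chi(y'-1)\,dy'.$$

Then $\psi$ is nondecreasing and $\psi(y)\le y$. Equality holds on $[0,1]$, and $\psi=3/2$ on $[2,\infty)$.

**Definition 3.1.** The circuit has *wires* $e=1,\dots,w$ and *layers* $h=1,\dots,D$.

(a) The *labels* $v_{e,h}$ are independent and uniform in the ball of radius $1/2$ about $0$ in $\mathbb R^m$. Those of layer $D$ are *final*. The constants $v_{e,0}=0$ do not count as labels.

(b) For $0\le i\le w$, let $I_i=\{i,i+1\}\cap\{1,\dots,w\}$. When $i\equiv h\pmod2$, there is a *gate* $(i,h)$ with *inputs* $v_{e,h-1}$ and *outputs* $v_{e,h}$, $e\in I_i$.

The gates of each layer partition the wires.

A scalar $t$ serves as the clock of the circuit. With $\vartheta=8D(t+3/4)$, define

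$$\alpha_h(t)=\chi(\vartheta-2h+2),\qquad\gamma_e(t)=\sum_{h=1}^D\alpha_h(t)(v_{e,h}-v_{e,h-1}).$$

Thus $\gamma_e=0$ for $t\le-3/4$, and $\gamma_e=v_{e,D}$ for $t\ge-1/2$.

Let $\bar\alpha_0=1$, $\bar\alpha_D=0$, and $\bar\alpha_h=\chi(\vartheta-2h+1)$ for $0<h<D$. The weights $\omega_h=\bar\alpha_{h-1}-\bar\alpha_h$ are nonnegative and sum to one. The support of $\omega_h$ is $2h-3\le\vartheta\le2h$, with the lower limit dropped for $h=1$ and the upper limit dropped for $h=D$. Hence supports of equal parity are disjoint, and

$$\gamma_e=(1-\alpha_h)v_{e,h-1}+\alpha_hv_{e,h}\quad\text{on }\operatorname{supp}\omega_h.\tag{3.1}$$

For $u=(u_1,\dots,u_w)\in(\mathbb R^m)^w$, put $z_e=(u_e-\gamma_e(t))/\rho$ and

$$q_i=12\sum_{h\equiv i\ (\mathrm{mod}\ 2)}\omega_h(t)\,\psi\Big(\sum_{e\in I_i}\|z_e\|^2\Big),\qquad q=\sum_{i=0}^wq_i.\tag{3.2}$$

Because each layer partitions the wires, $0\le q\le12\|z\|^2$, and

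$$q=12\|z\|^2\ \text{ if }\|z\|\le1,\qquad q\ge12\ \text{ if }\|z\|\ge1.\tag{3.3}$$

Each $q_i$, its first two derivatives, and the Lipschitz constant of its Hessian are $O^*(1)$.

A second scalar $\lambda$ switches between the valley and the return route. For $\xi=(t,\lambda,u)$, define

$$E(\xi)=\Phi(t,\lambda)+(1+\lambda)q+\nu^4\|u\|^2,\qquad\Phi=(1+\lambda)t^2+(4+t)\lambda^2.$$

The *components* of $\xi$ are $t,\lambda,u_1,\dots,u_w$. Let $\Omega$ be the set where every component has norm at most one, and let $\xi^*=(0,0,v_{1,D},\dots,v_{w,D})$. On $\Omega$,

$$t\,\partial_t\Phi+\lambda\,\partial_\lambda\Phi=2t^2+8\lambda^2+3t^2\lambda+3t\lambda^2\ge2t^2+5\lambda^2-3|t\lambda|\ge t^2+\lambda^2.\tag{3.4}$$

**Lemma 3.2.** *If $\xi\in\Omega$ and $\|\xi-\xi^*\|\ge\nu$, there is a direction $d$ with $\|d\|=O^*(1)$ and $\nabla E(\xi)^Td\ge\nu^5$. It can be chosen so that, whenever a component of $\xi$ has norm greater than $1-\nu$, the corresponding component of $d$ is a nonnegative multiple of it.*

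*Proof.* There are five cases. In the first four, the last requirement is immediate from the choice of $d$.

(i) Suppose $1+\lambda<\nu$ and $t>-3/4$. Take $d=(1,0,0)$. Then $\partial_tE=\lambda^2+(1+\lambda)(2t+\partial_tq)\ge1/2$.

(ii) Suppose $1+\lambda<\nu$, $t\le-3/4$, and $q\ge1$. Take $d=(0,0,u)$. Here $z=u/\rho$, so $q$ is nondecreasing along $d$ and $\|u\|^2\ge\rho^2/12$. The derivative of $E$ is at least $\nu^4\rho^2/6\ge\nu^5$.

(iii) Suppose $1+\lambda<\nu$, $t\le-3/4$, and $q<1$. Take $d=(0,-1,0)$. Then

$$\partial_\lambda E=t^2+q+2(4+t)\lambda\le2-6(1-\nu)\le-1.$$

(iv) Suppose $1+\lambda\ge\nu$ and $\|z\|\ge1$. Take $d=(0,1,0)$. By (3.3), $\partial_\lambda E\ge12-10$.

(v) Suppose $1+\lambda\ge\nu$ and $\|z\|<1$. Take $d=(\nu t,\nu\lambda,\nu t\gamma'(t)+\rho z)$. The last requirement holds because $\|u_e\|\le1/2+\rho$. Along $d$, the derivative of $z$ is $z$. By (3.3) and (3.4),

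$$\begin{aligned}\nabla E^Td&\ge\nu(t^2+\lambda^2)+12\big(\nu\lambda+2(1+\lambda)\big)\|z\|^2-O^*(\nu^4)\\&\ge\nu(t^2+\lambda^2+\|z\|^2)-O^*(\nu^4).\end{aligned}$$

If $t^2+\lambda^2+\|z\|^2<\nu^2$, then $t>-1/2$ and $\xi-\xi^*=(t,\lambda,\rho z)$ has norm less than $\nu$, which is excluded. The derivative is therefore at least $\nu^3/2$. ∎

### 3.2. Distribution over the horizon

We now arrange that each time index sees at most two wires. For $0\le j<N$, let $p_j\in\mathbb R^{2m+2}$ consist of four blocks $p_j^\beta$. Two are scalars, holding $t$ and $\lambda$. Two are *slots* in $\mathbb R^m$, holding the even and the odd wires. Write $p=(p_0,\dots,p_{N-1})$.

Let $j_i=2\ell i$. The *interval* of wire $e$ is $[j_{e-1},j_e]$, except that the interval of wire $w$ extends to $N-1$. For the scalar blocks, put $\phi_j^\beta=1$. For a slot, put $\phi_j^\beta=(4/5)^n$, where $n$ is the distance from $j$ to the nearest interval of a wire of that slot. Define

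$$K(p)=\tfrac12\sum_\beta\sum_{j=0}^{N-2}\phi_j^\beta\phi_{j+1}^\beta\left\|\frac{p_{j+1}^\beta}{\phi_{j+1}^\beta}-\frac{p_j^\beta}{\phi_j^\beta}\right\|^2.\tag{3.5}$$

This is the ground-state representation of a discrete Schrödinger operator. Its cross terms are $-p_j^Tp_{j+1}$, whatever the weights.

Two linear maps connect $p$ and $\xi$. The map $\pi$ reads $t$ and $\lambda$ from $p_0$, and it reads $u_e$ from its slot in $p_{j_e}$. The map $\iota$ copies $t$ and $\lambda$ to every time and puts $\phi_j^\beta u_e$ in each slot. Here $e$ is the wire of that slot whose interval is nearest to $j$, with ties going to the smaller index. Note that $\|\iota\|\le\sqrt N$.

**Lemma 3.3.** *We have $\|p-\iota\pi p\|^2=O^*(K(p))$ and $K(\iota\xi)=O(\zeta^2\|\xi\|^2)$.*

*Proof.* Fix a block and omit $\beta$. If $j$ and $j'$ are adjacent and $\phi_{j'}\le\phi_j$, then (3.5) gives

$$\|p_{j'}-(\phi_{j'}/\phi_j)p_j\|\le\sqrt{2K(p)}.$$

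Start at the time where $\pi$ reads a component, and move outward through the times to which $\iota$ copies it. The weights do not increase, so each block of $p-\iota\pi p$ has norm at most $N\sqrt{2K(p)}$.

In $K(\iota\xi)$, a term is nonzero only where the nearest wire changes. There $\phi_j\phi_{j+1}\le(4/5)^{2\ell-1}$, and each wire occurs in at most two such terms. ∎

Write $E=\sum_{i=0}^wE_i$, where $E_0=(1+\lambda)q_0+\Phi$ and $E_i=(1+\lambda)q_i+\nu^4\|u_i\|^2$ for $i\ge1$. Reading the arguments of $E_i$ from the blocks of $p_{j_i}$, set

$$f_{j_i}(p_{j_i})=\big(1-\chi(\|p_{j_i}\|^2-5)\big)E_i.$$

Put $f_j=0$ at all other times, and let $f(p)=\sum_jf_j(p_j)$. Then $f(\iota\xi)=E(\xi)$ in a neighborhood of $\Omega$. For $f$ and each $f_j$, the function, its first two derivatives, and the Lipschitz constant of its Hessian are globally $O^*(1)$.

### 3.3. The model

Write $x_j=(p_j,s_j)$ for $0\le j\le N$, where $s_j$ has dimension $J-2m-2\ge\ell$. Let $\mathbf b_j$ be the coordinate vector of index $1+(j\bmod\ell)$ in that space. We take

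$$B_j=Q_j=R_j=Q_B=I,\qquad x_B=y_j=0,\qquad M_j(p_j,s_j)=\big(p_j,\ s_j+g_j(p_j)\mathbf b_j\big),\tag{3.6}$$

with scalar functions $g_j$ to be chosen.

Let $F(p)$ be the minimum of $\Gamma$ over $\sigma=(p_N,s_0,\dots,s_N)$. The optimal $p_N$ is $p_{N-1}/2$, and the terms not involving $s$ become

$$\tfrac12\|p_0\|^2+\tfrac12\|p\|^2+\tfrac12\sum_{j=0}^{N-2}\|p_{j+1}-p_j\|^2+\tfrac14\|p_{N-1}\|^2=K(p)+\tfrac12\sum_{j,\beta}\kappa_j^\beta\|p_j^\beta\|^2.$$

The Hessian on the left has diagonal entries $3$, or $5/2$ at $j=N-1$. Those of $K$ are at most $5/2$, or $5/4$ at $j=N-1$. Thus $1/2\le\kappa_j^\beta\le3$.

Let $(\Delta s)_j=s_{j+1}-s_j$ and $\Sigma=\operatorname{diag}(1/2,1,\dots,1)$. Minimizing the remaining terms over $s$ gives

$$\tfrac12\sum_{j,k}W_{jk}\,g_jg_k\,\mathbf b_j^T\mathbf b_k,\qquad W=(I+\Delta\Sigma\Delta^T)^{-1}.$$

The matrix $W^{-1}$ is tridiagonal with spectrum in $[1,5]$. Hence $1/5\le W_{jj}\le1$, and the series $W=\frac13\sum_{n\ge0}(I-W^{-1}/3)^n$ gives $|W_{jk}|\le(2/3)^{|j-k|}$.

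Now define

$$V_j=14+\sum_\beta\Big((2-\tfrac12\kappa_j^\beta)\|p_j^\beta\|^2-2\psi(\|p_j^\beta\|^2)\Big)+\varepsilon f_j,\qquad g_j=\sqrt{2(V_j+Z_j)/W_{jj}}.$$

The corrections $Z_j(p_j)$ will be chosen below. For now they are any $C^2$ functions with

$$0\le Z_j\le\zeta^2,\qquad\|\nabla Z_j\|=O(\zeta),\qquad\|\nabla^2Z_j\|=O(1).\tag{3.7}$$

We have $V_j\ge1+\|p_j\|^2/2$, $\|\nabla V_j\|=O(1+\|p_j\|)$, and $\|\nabla^2V_j\|=O(1)$. Consequently $g_j(0)$, $\nabla g_j$, and $\nabla^2g_j$ are $O(1)$. Since $M_j$ is a shear, Assumption 2.1 holds with an absolute constant.

Collecting terms, we obtain

$$F=14N+K+U+\varepsilon f+Z+X,\tag{3.8}$$

where $Z=\sum_jZ_j$ and

$$U=2\sum_{j,\beta}\Big(\|p_j^\beta\|^2-\psi(\|p_j^\beta\|^2)\Big),\qquad X=\tfrac12\sum_{j\ne k,\ j\equiv k\ (\mathrm{mod}\ \ell)}W_{jk}g_jg_k.$$

The blocks of $\nabla U$ are $4\chi(\|p_j^\beta\|^2-1)p_j^\beta$. Every coefficient in $X$ has magnitude at most $\zeta$, so $\nabla X$ and $\nabla^2X$ are $O^*(\zeta)(1+\|p\|)$.

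Let $\mathcal B$ be the closed ball of radius $\sqrt\nu$ about $\iota\xi^*$.

**Proposition 3.4.** *For any corrections satisfying (3.7),*

(a) *$\|\nabla F(p)\|\ge\|p\|$ when $\|p\|\ge4\sqrt N$;*

(b) *$\|\nabla F(p)\|>\varepsilon\nu^6$ when $p\notin\mathcal B$;*

(c) *$\nabla^2(F-Z)\succeq\varepsilon\nu I$ on $\mathcal B$.*

*Proof.* By (3.8),

$$\nabla F(p)^Tp=2K(p)+4\sum_{j,\beta}\|p_j^\beta\|^2\chi(\|p_j^\beta\|^2-1)+O^*(\varepsilon)(1+\|p\|^2).\tag{3.9}$$

Since $y\chi(y-1)\ge y-2$, the middle term is at least $4\|p\|^2-32N$. This proves (a).

For (b), suppose $\|\nabla F(p)\|\le\varepsilon\nu^6$. Then $\|p\|<4\sqrt N$, so the two nonnegative terms in (3.9) are $O^*(\varepsilon)$. The cubic lower bound on $\chi$ shows that every block of $p$ has norm at most $1+O^*(\nu^6)$. Let $\xi$ be the projection of $\pi p$ onto $\Omega$. Lemma 3.3 gives

$$\|p-\iota\xi\|=O^*(\nu^6).\tag{3.10}$$

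Assume that $\|\xi-\xi^*\|\ge\nu$, and take $d$ from Lemma 3.2. We first check that $\nabla U(p)^T\iota d\ge0$. A block contributes only if $\|p_j^\beta\|>1$. By (3.10), the corresponding component of $\xi$ then has norm greater than $1-\nu$. So $(\iota d)_j^\beta$ is a nonnegative multiple of $(\iota\xi)_j^\beta$, whose inner product with $p_j^\beta$ is positive.

Next, $|\nabla K(p)^T\iota d|\le2\sqrt{K(p)K(\iota d)}=O^*(\zeta)$. The terms $Z$ and $X$ also contribute $O^*(\zeta)$. Finally, $\nabla f(p)^T\iota d=\nabla E(\xi)^Td+O^*(\nu^6)$. Altogether,

$$\nabla F(p)^T\iota d\ge\varepsilon\nu^5/2.$$

The left side is $O^*(\varepsilon\nu^6)$, a contradiction. Hence $\|\xi-\xi^*\|<\nu$, and (3.10) gives $\|p-\iota\xi^*\|=O^*(\nu)$. Thus $p\in\mathcal B$.

For (c), note that $U=0$ near $\mathcal B$ and

$$\nabla^2E(\xi^*)=\operatorname{diag}\big(2,\ 8,\ (24\rho^{-2}+2\nu^4)I\big)\succeq2I.$$

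It follows that $\iota^T\nabla^2f(p)\iota\succeq\frac32I$ on $\mathcal B$. Split an arbitrary direction $d$ in the space of $p$ as $\iota\pi d+(d-\iota\pi d)$. Young's inequality and Lemma 3.3 give

$$d^T\nabla^2f(p)d\ge\|\pi d\|^2-O^*(K(d)),\qquad\|d\|^2=O^*\big(K(d)+\|\pi d\|^2\big).$$

Therefore

$$d^T\nabla^2(K+\varepsilon f)d\ge K(d)+\varepsilon\|\pi d\|^2\ge2\varepsilon\nu\|d\|^2.$$

Since $\|\nabla^2X\|=O^*(\zeta)\le\varepsilon\nu$ on $\mathcal B$, part (c) follows. ∎

We now choose the corrections so as to make the problem well conditioned at its solution. With $Z=0$, the function $F\ge\|p\|^2/2$ has a minimizer $p^*$. By Proposition 3.4, it is unique and lies in $\mathcal B$. Define

$$Y_j=\Big(\frac{\nabla V_j\nabla V_j^T}{2V_j}-\nabla^2V_j\Big)(p_j^*),\qquad Z_j(p_j)=\frac{\zeta^2}{2}\,\psi\Big(\frac{(p_j-p_j^*)^TY_j(p_j-p_j^*)}{\zeta^2}\Big).\tag{3.11}$$

All blocks of $p_j^*$ have norm less than one, so $-\nabla^2V_j(p_j^*)=\operatorname{diag}(\kappa_j^\beta I)+O^*(\varepsilon)$. Thus $Y_j\succeq I/4$ and $\|Y_j\|=O(1)$. It follows that (3.7) holds and that

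$$Z_j=3\zeta^2/4\quad\text{when }\|p_j-p_j^*\|\ge3\zeta.\tag{3.12}$$

This completes the construction.

**Theorem 3.5.** *For every choice of labels, the problem defined by (3.6) and (3.11) satisfies Assumption 2.1 with an absolute constant and Assumption 2.2 with $\mu=\nu^{26}$. Its minimizer has $p=p^*$, and*

$$\|x_j^*\|=O(1),\qquad\nabla^2M_j(x_j^*)=0,\qquad I\preceq\nabla^2\Gamma(x^*)\preceq O(1)I.$$

*Proof.* Assumption 2.1 was checked above. The corrections change neither $g_j(p_j^*)$ nor $\nabla g_j(p_j^*)$, and $\nabla Z(p^*)=0$. Thus $p^*$ is stationary for the corrected $F$ and for $F-Z$. Also $\nabla Z(p)^T(p-p^*)\ge0$. Proposition 3.4(c) gives $\|\nabla F(p)\|\ge\varepsilon\nu\|p-p^*\|$ on $\mathcal B$. Since $\|p^*\|\le\sqrt N$, parts (a) and (b) extend this to

$$\|\nabla F(p)\|\ge\varepsilon\nu^7\|p-p^*\|\quad\text{for all }p.$$

The function $\Gamma$ is quadratic in $\sigma$, with a constant Hessian bounded below by $I$. Its minimizer $\sigma(p)$ is $O(1)$-Lipschitz, because the $g_j$ are. Moreover,

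$$\|\sigma-\sigma(p)\|\le\|\nabla_\sigma\Gamma\|,\qquad\nabla F(p)=\nabla_p\Gamma+\nabla\sigma(p)^T\nabla_\sigma\Gamma.$$

For $x^*=(p^*,\sigma(p^*))$, we obtain $\|x-x^*\|=O(\nu^{-25})\|\nabla\Gamma(x)\|$. This proves Assumption 2.2.

The optimal $s$ solves $(\Sigma^{-1}+\Delta^T\Delta)s=\Delta^T(g_j\mathbf b_j)_j$. The matrix is diagonally dominant with margin at least one, so $\max_j\|s_j^*\|\le2\max_jg_j(p_j^*)=O(1)$.

Finally, the Hessian of $\sqrt V$ is a multiple of $\nabla^2V-\nabla V\nabla V^T/(2V)$. For $V=V_j+Z_j$, this vanishes at $p_j^*$ by (3.11). Hence $\nabla^2M_j(x_j^*)=0$, and

$$d^T\nabla^2\Gamma(x^*)d=\|d_0\|^2+\|d\|^2+\sum_{j<N}\|d_{j+1}-\nabla M_j(x_j^*)d_j\|^2.$$

The Hessian bounds follow. ∎

## 4. Storage analysis

Fix an algorithm and its seed, so that only the labels are random. The *blank model* is obtained by replacing $\psi(\cdot)$ in (3.2) and (3.11) with $3/2$. It does not depend on the labels. We attach to each query a test that it must pass to receive an answer different from the blank one.

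**Definition 4.1.** For a query $(j,x)$, let $t$ be the clock coordinate of $x$, and let $u_e$ be its slot with the parity of $e$. We define a set $\mathcal L$ of labels, a subset $\mathcal K$ of *keys*, and a test.

(a) If $t\ge-1/4$, let $e$ be the first wire whose interval contains $j$. Put $\mathcal K=\mathcal L=\{v_{e,D}\}$. The query *passes* if $\|u_e-v_{e,D}\|\le2\rho$.

(b) Suppose $t<-1/4$, $j=j_i$, and $t\in\operatorname{supp}\omega_h$ for some $h\equiv i\pmod2$. This $h$ is unique. Let $\mathcal L$ be the labels among the inputs and outputs of gate $(i,h)$. The query passes if the applicable condition below holds for every $e\in I_i$.

| Value of $\alpha_h(t)$ | Keys | Condition |
|---|---|---|
| at most $\sqrt\rho$ | input labels | $\lVert u_e-v_{e,h-1}\rVert\le3\sqrt\rho$ |
| at least $1-\sqrt\rho$ | output labels | $\lVert u_e-v_{e,h}\rVert\le3\sqrt\rho$ |
| otherwise | all of $\mathcal L$ | $\lVert u_e-\gamma_e(t)\rVert\le2\rho$ |

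(c) Every other query fails and has $\mathcal K=\mathcal L=\emptyset$.

Sets of labels are understood as sets of indices $(e,h)$. By (3.1), the outcome of a test depends only on the query and the values of its keys.

**Lemma 4.2.** *A failing query receives the blank answer. The answer to a query of type (b) depends only on the labels in $\mathcal L$. For a fixed query and any one of its keys, the probability of passing, conditional on all other labels, is at most $N^{-m}$.*

*Proof.* For types (b) and (c), the clock coordinate is far from that of $p_j^*$, so (3.12) holds near the query. The remaining dependence on labels is through (3.2). Near the query, this involves only gate $(i,h)$ for type (b) and no gate for type (c). If a test of type (b) fails, then (3.1) gives $\|z_e\|>2$ for some $e\in I_i$. The relevant value of $\psi$ is then locally $3/2$.

If a test of type (a) fails, then $\|z_e\|>2$, and $e\in I_i$ whenever $j=j_i$. Also $\|p_j-p_j^*\|>2\rho-\sqrt\nu>3\zeta$, because $p^*\in\mathcal B$. The answer is again blank.

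With the other labels fixed, passing confines a key to a ball of radius at most $3\sqrt\rho$. In the third row of the table, this uses that both coefficients in (3.1) exceed $\sqrt\rho$. The probability is at most $(6\sqrt\rho)^m\le N^{-m}$. ∎

A *run* starts the algorithm at a given query number with a given memory content. It is *completed*, and stopped, at the first passing query whose set $\mathcal L$ contains a final label. Otherwise it continues until the algorithm halts, at query $T$ at the latest.

A label is *exposed* if it belongs to the set $\mathcal L$ of an earlier passing query of that run. A *surprise* is a passing query with an unexposed key.

**Lemma 4.3.** *For a fixed starting number and memory content, the probability that the run has at least $k$ surprises is at most $(TN^{-m})^k$.*

*Proof.* Fix query numbers $n_1<\dots<n_k$. We simulate the run while inspecting labels gradually.

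At these $k$ numbers, declare the query to pass. At any other number, evaluate the test if all its keys have been inspected, and declare failure otherwise. After a failure, supply the blank answer. After a pass, inspect all labels in $\mathcal L$. Stop if one of them is final, and otherwise supply the true answer. By Lemma 4.2, the simulation uses only inspected labels.

Let $\mathcal E_i$ be the event that the simulation reaches query $n_i$, that this query has an uninspected key, and that its test truly passes. The inspections before query $n_i$ determine that query and the events $\mathcal E_1,\dots,\mathcal E_{i-1}$. Conditional on those inspections, the other labels remain independent and uniform. Lemma 4.2 therefore gives $\Pr(\mathcal E_1\cap\dots\cap\mathcal E_k)\le N^{-mk}$.

If the first $k$ surprises of the real run occur at $n_1,\dots,n_k$, the simulation agrees with it through query $n_k$, and all the events occur. There are at most $T^k$ choices of numbers. ∎

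The next lemma is deterministic. It adapts the argument of [4] to gates that can be traversed in either direction.

**Lemma 4.4.** *Suppose the run from the initial state is completed without a surprise. Then, for some $n$, the run started at query $n$ with the memory content reached at that time has at least $w/4$ surprises.*

*Proof.* Let query $n^*$ complete the run, and let $v$ be a final label in $\mathcal L_{n^*}$. For $n\le n^*$, let $P_n$ be the set of labels that occur as unexposed keys of passing queries in the run restarted at $n$. Put $P_{n^*+1}=\{v\}$. Then $P_1=\emptyset$. If query $n$ fails, $P_{n+1}=P_n$. If it passes,

$$\mathcal K_n\subseteq P_n,\qquad P_{n+1}\subseteq P_n\cup\mathcal L_n.\tag{4.1}$$

A query has at most four keys, so it suffices to find a set $P_n$ with at least $w$ elements.

A *path* consists of one label in each layer, ends at $v$, and moves at each step from an input to an output of a gate. Some path avoids $P_1$, and none avoids $P_{n^*+1}$. Choose $n$ such that a path $\Pi$ avoids $P_n$ but every path meets $P_{n+1}$. Then query $n$ passes, and $\Pi$ meets $\mathcal L_n$ but not $\mathcal K_n$.

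The query is not of type (a), since then $\mathcal K_n=\mathcal L_n$. Nor does it concern a gate in a layer $h\ge2$. A path meeting the labels of such a gate contains both an input and an output, while the keys include all inputs or all outputs. Thus $\mathcal L_n$ lies in layer 1. By (4.1), $\Pi$ avoids $P_{n+1}$ in layers $2,\dots,D$.

From each label of layer 1, follow the *line* that changes wire at every two-wire gate. These $w$ lines have no labels in common. Each runs through the periodic wire sequence $1,2,\dots,w,w,\dots,2,1$ from some starting position. Since $D=2w$, it visits both wire $1$ and wire $w$.

Every line shares a gate with $\Pi$ in some layer $h\ge2$. Otherwise the two would always use disjoint intervals of wires, and the line would stay strictly on one side of $\Pi$. That is impossible for a line visiting both extreme wires.

Follow the line through layer $h-1$, and then follow $\Pi$. The result is a path, so it meets $P_{n+1}$, necessarily on the line. Each of the $w$ lines therefore meets $P_{n+1}$. ∎

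We can now prove the main result.

**Theorem 4.5.** *There are absolute constants $A,C,c>0$ with the following property. For $N\ge C$ and $J\ge C\log N$, every realization of the random problem of Section 3 satisfies Assumption 2.1 with constant $A$ and Assumption 2.2 with $\mu=N^{-C}$. Consider any $(S,T)$-algorithm with*

$$S\le cNJ,\qquad T\le N^{cJ}.$$

*Let $j\in\{0,\dots,N\}$ and $\hat x\in\mathbb R^J$ be any measurable functions of its seed and of all its queries and answers. Then*

$$\Pr\big(\|\hat x-x_j^*\|\le1/10\big)\le2^{-cJ}.$$

*Proof.* The first assertion follows from Theorem 3.5. Fix the seed. We may assume $w\ge8$ and $T\le N^{m/2}$. Apply Lemmas 4.3 and 4.4, with a union bound over the $T2^S$ possible starts. The initial run is completed with probability at most

$$TN^{-m}+T2^S(TN^{-m})^{w/4}\le N^{-m/2}+2^SN^{-mw/16}.\tag{4.2}$$

Since $\ell$ has order $\log N$, we have $mw\log_2N\ge c'NJ$ for an absolute $c'>0$. Thus (4.2) is exponentially small in $J$ when $c$ is small.

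If the run is not completed, every query involving a final label fails. The record of queries and answers then equals the record obtained by answering all such queries with the blank model. By Lemma 4.2, this modified record is independent of the final labels.

Every $j<N$ lies in the interval of some wire $e$, so a slot of $x_j^*$ is within $\sqrt\nu$ of $v_{e,D}$. Also $p_N^*=p_{N-1}^*/2$. An estimate with error at most $1/10$ therefore locates a specified final label in a ball of radius $1/5+\sqrt\nu\le1/4$. An estimate computed from the modified record does so with probability at most $2^{-m}$.

Add this probability to (4.2), average over the seed, and decrease $c$ if necessary. ∎

**Discussion.** The hard problems satisfy Assumptions 3.4–3.6 of [17] for every fixed shooting length $k\ge2$, with constants independent of $N$.

- Uniform observability follows from $B_j=I$ and the bound on $\nabla M_j$.
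- The first two block rows of the shooting sensitivity matrix at the solution are
$$\begin{bmatrix}0&I\\-\nabla M_j^{-T}\nabla M_{j-1}&\nabla M_j+2\nabla M_j^{-T}\end{bmatrix}.$$
This matrix has a bounded inverse, which gives the required lower bound on singular values.
- The bounds on states and derivatives follow from Theorem 3.5, with a factor $\sqrt J$ where [17] uses Frobenius norms.
- The nonlinearity constant is zero, because $\nabla^2M_j(x_j^*)=0$.

The stability theorem of [17] therefore applies to them. Nevertheless, an initialization within the resources of Theorem 4.5 is exponentially unlikely to bring any chosen checkpoint within $1/10$ of its optimal value. With $b$-bit words, a successful method must store $\Omega(N/b)$ states or make more than $N^{cJ}$ queries. A schedule with $O(\sqrt N)$ states would need words of $\Omega(\sqrt N)$ bits.

## 5. Recursive encoding of the iterates

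Storing a trajectory directly to accuracy $\delta$ takes on the order of $NJ\log(1/\delta)$ bits. We now remove the logarithm.

Solving $\theta_j=0$ for $x_{j+1}$ gives the shooting recursion of [1, 17]:

$$\widetilde x_{j+1}=M_j(x_j)+Q_j\nabla M_j(x_j)^{-T}\Big(Q_{j-1}^{-1}r_{j-1}+B_j^TR_j^{-1}(B_jx_j-y_j)\Big).\tag{5.1}$$

The right side depends only on $x_{j-1}$ and $x_j$. For an arbitrary trajectory, (2.1) gives

$$\|x_{j+1}-\widetilde x_{j+1}\|\le A^2\|\theta_j\|.\tag{5.2}$$

We use (5.1) as a predictor and store its error. That error has the size of the gradient, and a descent step tolerates rounding on the same scale.

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, and given $\delta\in(0,1)$, a deterministic algorithm outputs, state by state, a trajectory $x$ with $\|x-x^*\|\le\delta$. It uses*

$$S=O\Big(NJ+J\log\frac1{\mu\delta}\Big),\qquad T=O\Big(\frac{N^2}{\mu^2}\log\frac{2N}{\mu\delta}\Big).$$

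*Proof.* Put $\tau=\mu\delta/\sqrt{(N+1)\bar L}$ and $b=\log_2(2N/(\mu\delta))$. Start from $x=0$, which needs no storage. At an iterate $x$, take $L_j$ from Lemma 2.4 and define

$$G^2=\frac1{N+1}\sum_j\frac{\|\theta_j\|^2}{L_j}.$$

*The iteration.* In one forward sweep, compute $\hat G$ with $|\hat G-G|\le\tau/4$. If $\hat G\le3\tau/4$, then $\|\nabla\Gamma\|\le\mu\delta$, and we output $x$. Otherwise $G\ge\tau/2$ and $G/2\le\hat G\le3G/2$.

Let $h_j$ be the largest power of two not exceeding $\hat G/(2\sqrt{JL_j})$. In a second sweep, compute $\hat\theta_j$ within $\tau/16$ of $\theta_j$. Obtain $x_j^+$ by rounding $x_j-\hat\theta_j/L_j$ to $h_j\mathbb Z^J$. Then

$$\|x_j^+-x_j+\theta_j/L_j\|\le\frac{G}{2\sqrt{L_j}},\qquad h_j\sqrt J\ge\frac{G}{8\sqrt{L_j}}.\tag{5.3}$$

Completing the square in (2.2) gives

$$\Gamma(x^+)\le\Gamma(x)-\tfrac38(N+1)G^2.$$

All iterates therefore satisfy (2.4). By (2.5), each step multiplies $\Gamma-\Gamma(x^*)$ by at most $1-3\mu^2/(4\bar L^2)$. Each step also lowers $\Gamma$ by at least $3\tau^2/32$, so the method stops after $O(N\mu^{-2}b)$ steps.

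*The encoding.* Evaluate (5.1) at $x_{j-1}^+,x_j^+$ by a fixed deterministic procedure with error at most $\tau/16$. Round the result to a point $\hat x_{j+1}\in h_{j+1}\mathbb Z^J$. Store $x_0^+$, $\hat G$, the integers $L_j$, and the integer vectors

$$k_{j+1}=(x_{j+1}^+-\hat x_{j+1})/h_{j+1}.$$

A forward sweep that repeats the same procedure recovers $x^+$ exactly. In particular, the recursion propagates no error.

A self-delimiting code stores an integer $n$ in $O(\log(2+|n|))$ bits. By concavity, it stores $k\in\mathbb Z^J$ in

$$O\big(J\log(2+\|k\|/\sqrt J)\big)\tag{5.4}$$

bits. Let $a_j=\|\theta_j(x)\|/(G\sqrt{L_j})$, so that $\sum_ja_j^2=N+1$. By (2.3) and (5.3),

$$\|\theta_j(x^+)\|\le2G\sum_{|i-j|\le1}\sqrt{L_i}\,(1+a_i).$$

Together with (5.2) and (5.3), this gives

$$\|k_{j+1}\|/\sqrt J=O\Big(\prod_{|i-j|\le1}L_i(1+a_i)\Big).$$

The vectors $k_j$ thus take $O(J\sum_i(L_i+a_i))=O(NJ)$ bits, by (2.4) and the Cauchy–Schwarz inequality. The integers $L_j$ take $O(N)$ bits.

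*The workspace.* A sweep holds the old code, the new code, and a bounded number of vectors and scalars. It makes $O(N)$ queries. Formulas (2.1) and (5.1) each need at most two queries, between which a rounded value of $M_{j-1}(x_{j-1})$ is kept.

Assumption 2.2 and (2.4), applied at $x$ and at $0$, give $\|x\|=O(\sqrt N/\mu)$. Hence all working vectors have norm $2^{O(b)}$, and meshes of width $2^{-O(b)}/\sqrt J$ give the required accuracy. By (5.4), each takes $O(Jb)$ bits, and the scalars fit within the same bound. The total is $O(NJ+Jb)$. ∎

**Corollary 5.2.** *Let $A$ and $C$ be as in Theorem 4.5. Consider the problems satisfying Assumptions 2.1 and 2.2 with $\mu=N^{-C}$, and let $2^{-N}\le\delta\le1/10$. For large $N$ and $J\ge C\log N$, the worst-case storage needed to reach accuracy $\delta$, with probability at least $1/2$ and with a number of queries polynomial in $N$ and $J$, is $\Theta(NJ)$ bits.*

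*Proof.* Theorem 5.1 gives the upper bound. Theorem 4.5 gives the lower bound, since $N^{cJ}$ eventually exceeds every fixed polynomial in $N$ and $J$. ∎

## 6. Conclusions

For nonlinear black-box models, weakly constrained data assimilation has no general counterpart of logarithmic checkpointing. Complete observations, uniform conditioning at the solution, and a global Polyak–Łojasiewicz inequality together do not permit sublinear storage at polynomial cost. On the class of Corollary 5.2, a constant number of bits per unknown is necessary, and the shooting recursion makes it sufficient.

The lower bound is a worst-case statement. Its models are time dependent and its objectives are nonconvex, so it says nothing about linear models or strongly convex objectives. The valley is shallow, and the difficulty lies in locating the states rather than in approximating the optimal value to constant accuracy. The good conditioning is local, and the exponent in $\mu=N^{-C}$ is large and has not been optimized. It remains open how the storage threshold depends on $\mu$ when $\mu$ decays slowly with $N$, and which properties of physical models exclude the obstruction.
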